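# Unconditional Size Bounds for Linear-Time Lookup Structures in Decentralized State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the precomputation used in decentralized state estimation can be compressed. Observation sites record events of a finite plant, and all send their records to a coordinator once some record holds $\kappa$ events. The Complete Synchronizing Sequence structure (CSS structure) of Sun, Hadjicostis, and Li turns each update of the estimate into a lookup among $2^{O(\kappa)}$ entries. We compare it with all deterministic decision graphs that read at most $k\kappa$ symbols of the records, for a constant $k$, adaptively and with repetitions. Suppose that two events share a site and a third observable event shares a site with neither. Then, for every $k$, some plant forces size $2^{\Omega(\kappa)}$. Moreover, a single plant forces size $2^{\kappa/(\log\kappa)^{O(1)}}$ for every $k$. The constants depend on $k$, and both bounds hold already for deciding whether one synchronization reveals a secret state. In every other fixed architecture, each plant admits a linear-time decision graph of size polynomial in $\kappa$. No complexity hypothesis is used.

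## I. Introduction

Large discrete event systems are often watched by several sensors, none of which sees the whole behavior. Diagnosis and privacy analysis then depend on combining local observations into a state estimate [1], [2]. This has to be done each time the sensors report, so it is attractive to move the work offline.

In the decentralized observation-based (DO-based) protocol, the sites report the event sequences they have recorded. The work in [3] treats the resulting estimation problem for disjoint local alphabets. Shared events are handled in [4], and observation errors in [5]. Sun, Hadjicostis, and Li [6] consider synchronizations triggered by a threshold $\kappa$ on the record length. Their CSS structure stores the effect of every possible message, and their estimators and opacity tests are built from it. Its size is in general exponential in $\kappa$. However, a plant with state set $X$ has at most $2^{|X|^2}$ different effects, so one may hope to merge most of the structure.

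The update is an instance of the membership problem for rational trace languages, which is solvable in polynomial time for a fixed alphabet [7]. Ang and Mathur [8] give a time lower bound for that problem, and Balun *et al.* [9] give lower bounds for centralized opacity. These results assume the Exponential Time Hypothesis or its strong form, which have since been reported false [10].

Unconditional bounds for decision graphs of linear depth are due to Ajtai [11], [12] and Beame *et al.* [13]. Their hard functions do not directly fit our setting. The Boolean ones are parities of quadratic expressions, whereas estimation asks for the existence of a path. The bounds for element distinctness charge one step for a whole word of logarithmic length, whereas a record is read one event at a time.

In this paper, we determine the architectures in which the CSS structure can be compressed to polynomial size while keeping linear lookup time. Section II fixes the model. The main contributions are as follows.

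- In Section III, we construct constraint systems that are hard for decision graphs of linear depth. The main tool, Lemma 3, is due to [11], [13], and we prove the version that we need.
- In Section IV, we encode these systems in plants with three events. For every non-transitive architecture, this gives an exponential bound with a plant depending on the constant in the lookup time (Theorem 1). Hiding the input bits at random positions gives a nearly exponential bound with one fixed plant (Theorem 2). Transitive architectures admit polynomial size (Theorem 3).

Section V concludes the paper. Transitivity is a classical boundary for decision problems on trace languages [14], and Theorem 3 uses the standard block decomposition. The new results are the two lower bounds. We know of no earlier bound of this kind for a fixed automaton with unrestricted access to the symbols of its records.

## II. Preliminaries

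### A. System Model and DO-Based Protocol

A plant is a nondeterministic finite automaton $G=(X,E,\delta,X_0)$. Site $i\in\mathcal I=\{1,\dots,m\}$ observes $E_i\subseteq E$ through the natural projection $P_i$. Let $E_{\mathcal I}=\bigcup_iE_i$. The *architecture* $(E_1,\dots,E_m)$ is fixed, and all sites have the same threshold $\kappa$. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

For $\sigma\in E_{\mathcal I}$, let $R_\sigma\subseteq X\times X$ contain the pairs joined by a string whose projection on $E_{\mathcal I}$ is $\sigma$. For a word $u$, let $R_u$ be the corresponding composition.

A *batch* is a word $u\in E_{\mathcal I}^*$ such that $|P_i(u)|=\kappa$ for some $i$, and no proper prefix of $u$ has this property. After a batch, the coordinator receives $\tau=(P_1(u),\dots,P_m(u))$ and all records are cleared. Following [6], we call $\tau$ a *critical synchronization information state* (CSI-state). Put
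$$M(\tau)=\bigcup\{R_u : u\text{ is a batch with projections }\tau\}.$$

The CSS structure [6, Definition 2] provides $M(\tau)$ for all $\tau$ in $T_c=\{\tau: M(\tau)\ne\emptyset\}$. After the first synchronization, the current-state estimate is the image of $X_0$ under $M(\tau)$. We say that $\tau$ *reveals* a state $x_s$ if this estimate is $\{x_s\}$.

**Definition 1.** Two distinct events of $E_{\mathcal I}$ are *independent* if no site observes both. The architecture is *transitive* if "equal or independent" is an equivalence relation.

Thus an architecture is non-transitive exactly when there are distinct $a,b,c\in E_{\mathcal I}$ such that $a$ and $b$ share a site and $c$ is independent of both.

**Example 1.** The running example of [6] has $E_1=\{\alpha_{12},\beta_{13}\}$, $E_2=\{\alpha_{12},\gamma_2\}$, and $E_3=\{\beta_{13},\gamma_3\}$. It is non-transitive, with $(a,b,c)=(\alpha_{12},\gamma_2,\gamma_3)$. The architecture $(\{a,b\},\{c\})$ is also non-transitive, whereas $(\{a,b\},\{a,c\})$ is transitive. ∎

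### B. Lookup Structures

For $i\in\mathcal I$ and $j\in[\kappa]$, *cell* $(i,j)$ of $\tau$ contains the $j$th symbol of record $i$, or $\bot$ if that record is shorter.

**Definition 2.** A *lookup structure* is a finite rooted directed graph. Each inner node names a cell $(i,j)$ and has one outgoing edge for each symbol of $E_i\cup\{\bot\}$. Each leaf carries an output. A message $\tau$ determines a walk from every node, and a walk that reaches a leaf stays there. The output on $\tau$ is that of the leaf reached from the root.

The structure is a *representation* of the CSS structure if it outputs $M(\tau)$ for every $\tau\in T_c$. It is a *disclosure test* for $x_s$ if it decides whether $\tau$ reveals $x_s$, for every $\tau$ that can be received at the first synchronization. Its *size* is its number of nodes. Its *lookup time* is the largest number of steps taken on these messages.

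These graphs are known as branching programs. Indexing the CSS structure by a trie gives a representation of size $2^{O(\kappa)}$ and lookup time at most $m\kappa$. Relabeling the leaves turns any representation into a disclosure test.

**Remark 1.** Consider a deterministic algorithm with read-only random access to the message and to arbitrary precomputed tables. If its working memory has $S$ bits, including registers and control, then its configurations form a lookup structure of size $O(2^S)$. Only reads of the message count toward the lookup time.

## III. Conflict Systems and Their Lookup Complexity

In this section, we first construct systems of pairwise constraints with many solutions. We then show that a small and fast lookup structure cannot recognize their solutions.

### A. Construction of Conflict Systems

Split $z\in\{0,1\}^N$, where $N=ng$, into $n$ *segments* of $g$ bits. Let $y_u\in\{0,\dots,2^g-1\}$ be the value of segment $u$. For $\eta>0$, a graph on $[n]$ is *$\eta$-joining* if any two disjoint sets of at least $\eta n$ vertices each are joined by an edge.

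**Definition 3.** An *$\eta$-conflict system* consists of an $\eta$-joining graph $H$ on $[n]$ of degree at most $d$, and a set $D\subseteq\{0,\dots,2^{g+1}-1\}$, such that

1. $d|D|\le 2^{g-1}$;
2. $D$ meets the sumset $Y+Y'$ whenever $Y,Y'\subseteq\{0,\dots,2^g-1\}$ both have at least $2^{\eta g}$ elements.

A *conflict* of $z$ is an edge $\{u,v\}$ of $H$ with $y_u+y_v\in D$.

If the values are chosen one at a time, Condition 1 leaves at least $2^{g-1}$ choices at each step. Hence
$$\#\{z: z\text{ is conflict-free}\}\ge 2^{N-N/g}.\tag{1}$$

The next lemma uses a familiar argument about random Cayley sum graphs; see, e.g., [15].

**Lemma 1.** If $d,g\ge1$ and $2^{\eta g}\ge(24dg)^3$, then some set $D$ satisfies Conditions 1 and 2.

*Proof.* Include each element in $D$ independently with probability $1/(12d)$. By Markov's inequality, Condition 1 fails with probability at most $1/3$.

Let $L=24dg$, and let $|Y|,|Y'|\ge L^3$. Take any $L$-subset $Y_0\subseteq Y$. Greedily choose $L$ elements $y'\in Y'$ whose translates $Y_0+y'$ are pairwise disjoint. This is possible because each choice excludes at most $L^2$ candidates.

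It therefore suffices that $D$ meet the sumset of every pair of $L$-sets having $L^2$ distinct sums. This fails with probability at most
$$2^{2gL}e^{-L^2/(12d)}=(2/e)^{2gL}<1/3.\qquad\blacksquare$$

We use two kinds of joining graphs. The first comes from the monotone expanders of Bourgain and Yehudayoff [16]. Their theorem gives constants $d_0$ and $c_0>0$ with the following property. For every sufficiently large $n$, there are $d_0$ strictly increasing partial maps of $[n]$ such that the union of the images of any set $U$ with $|U|\le n/2$ has at least $(1+c_0)|U|$ elements. The second kind is the cyclic case of the Alon–Roichman theorem [17].

**Lemma 2.** Fix $\eta>0$. The following hold for all sufficiently large $n$.

1. There is a list $\psi_1,\dots,\psi_d$ of strictly increasing partial maps of $[n]$, closed under inversion, whose edges $\{u,\psi_i(u)\}$, without loops, form an $\eta$-joining graph. The number $d$ depends only on $\eta$ and bounds the degree.
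2. There is $\Lambda\subseteq[n-1]$ such that the edges $\{u,v\}$ with $|u-v|\in\Lambda$ form an $\eta$-joining graph of degree at most $2\lceil4\eta^{-2}\ln(2n)\rceil$.

*Proof.* 1) Choose $j$ with $(1+c_0)^j\eta>1/2$. List all maps $\phi'^{-1}\circ\phi$, where $\phi$ and $\phi'$ are compositions of at most $j$ of the maps from [16]. Any set of size at least $\eta n$ expands to more than $n/2$ points within $j$ steps. For two such sets $U$ and $V$, we therefore have $\phi(u)=\phi'(v)$ for some $\phi,\phi'$, $u\in U$, and $v\in V$.

2) Choose $K=\lceil4\eta^{-2}\ln(2n)\rceil$ independent uniform residues $s_i$ modulo $n$. The circulant multigraph with generators $\pm s_i$ has nontrivial normalized eigenvalues $K^{-1}\sum_i\cos(2\pi js_i/n)$, for $0<j<n$. By Hoeffding's inequality, all have absolute value below $\eta$, except with probability at most $2ne^{-K\eta^2/2}<1$.

For such a choice and $|U|,|V|\ge\eta n$, the expander mixing lemma gives more than
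$$2K\left(|U||V|/n-\eta\sqrt{|U||V|}\right)\ge0$$
edges between $U$ and $V$. Let $\Lambda$ consist of the nonzero residues $\pm s_i$. ∎

### B. Rectangles Accepted by Decision Trees

A *rectangle* is given by disjoint sets $A,B\subseteq[N]$, families $\mathcal A\subseteq\{0,1\}^A$ and $\mathcal B\subseteq\{0,1\}^B$, and one assignment to the remaining bits. It consists of all inputs obtained by combining this assignment with a member of $\mathcal A$ and a member of $\mathcal B$. The following lemma and its proof are adapted from [11], [13].

**Lemma 3.** For every integer $h\ge1$, there are an integer $r$ and constants $\beta,\varepsilon>0$ such that the following holds for all sufficiently large $N$. Suppose that $r$ decision trees all accept a set $J_0$ of at least $2^{(1-\varepsilon)N}$ inputs, and that each tree reads at most $hN/r$ bits on each input in $J_0$. Then all the trees accept some common rectangle with
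$$|A|,|B|\ge\beta N,\qquad|\mathcal A|\ge2^{5|A|/6},\qquad|\mathcal B|\ge2^{5|B|/6}.$$

*Proof.* Divide the bits into $r$ nearly equal groups, and let the $j$th tree first read the $j$th group. Every bit is now read on every input. On $J_0$, each tree reads at most $pN/r$ bits, where $p=h+2$.

For $0<\theta<1/(4p)$, put
$$\mu_0=\frac{\theta^{8p^2}}{4p},\qquad\gamma=32\cdot4^p\theta.$$
Fix $\theta$ so small that $\gamma\le1$ and $\gamma\log(e/(\gamma\mu_0))\le1/48$. Set $r=\lceil64p^2/\mu_0^2\rceil$, $\beta=\mu_0/2$, and $\varepsilon=\mu_0/48$.

*1) Finding a dominant number of reads.* Fix $z\in J_0$, and let $n_l$ count the bits read by exactly $l$ trees. Since $\sum_l l\,n_l\le pN$, some $l\le2p$ has $n_l\ge N/(4p)$.

For $j\in[4p+1]$, let $l_j$ be the least $l$ maximizing $n_l\theta^{jl}$. The maximum is at least $N\theta^{2pj}/(4p)>N\theta^{(2p+1)j}$, so $1\le l_j\le2p$. The sequence $(l_j)$ is nonincreasing. Hence $l_{j-1}=l_j=l_{j+1}=:\lambda$ for some $2\le j\le4p$.

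Put $q=\theta^j$ and $\mu=n_\lambda q^\lambda$, so that $\mu\ge\mu_0N$. Maximality at $j-1$ for $l>\lambda$, and at $j+1$ for $l<\lambda$, gives
$$n_lq^l\le\mu\,\theta^{|l-\lambda|}.\tag{2}$$

*2) Coloring the trees.* Color each tree independently red with probability $q$, blue with probability $q$, and gray otherwise. For any input $z$, define three sets of bits:

- $A(z)$ contains the bits read only by red trees;
- $B(z)$ contains the bits read only by blue trees;
- $Z(z)$ contains the bits that are read by no gray tree and whose number of reading trees differs from $\lambda$.

For the input fixed above, (2) yields
$$\mathbb E|Z(z)|=\sum_{l\ne\lambda}n_l(2q)^l\le\mu\,2^\lambda\cdot2\sum_{i\ge1}(2\theta)^i\le\gamma\mu/4.$$

The number of bits read by exactly $\lambda$ trees, all red, has mean $\mu$. A bit read by $\lambda$ trees shares a tree with at most $2p^2N/r$ bits, so the variance is at most $2p^2N^2/r$. By Chebyshev's inequality, $|A(z)|<\mu/2$ has probability at most $1/8$. The same holds for $B(z)$. With probability at least $1/2$, therefore,
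$$|A(z)|,|B(z)|\ge\mu/2,\qquad|Z(z)|\le\gamma\mu.\tag{3}$$

The triple $(j,\lambda,n_\lambda)$ takes at most $8p^2N$ values. By averaging, we can fix one triple and one coloring such that (3) holds on a set $J\subseteq J_0$ of inputs with that triple, where $|J|\ge|J_0|/(16p^2N)$.

*3) Finding two large classes.* Let $C(z)$ be the subcube of inputs that agree with $z$ outside $A(z)$. The blue and gray trees behave identically throughout $C(z)$, so these subcubes partition $\{0,1\}^N$.

Consider the set of bits read by exactly $\lambda$ blue trees and no gray tree. This set is constant on $C(z)$, and it differs from $B(z)$ only inside $Z(z)$. Hence the number of values of $B(\cdot)$ on $J\cap C(z)$ is at most
$$\sum_{i\le\gamma\mu}\binom Ni\le\Big(\frac{eN}{\gamma\mu}\Big)^{\gamma\mu}\le2^{\mu/48}.$$

For $z\in J$, call $\{z'\in J\cap C(z):B(z')=B(z)\}$ its *red class*. Define blue classes symmetrically. Put $\xi=|J|\,2^{-N-1-\mu/48}$. Summing over the subcubes shows that fewer than $|J|/2$ inputs lie in red classes of density below $\xi$ in their subcube. The same holds for blue classes. Thus some $z\in J$ has both classes of density at least $\xi$. For large $N$,
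$$\log(1/\xi)\le\varepsilon N+\log(32p^2N)+\mu/48\le\mu/12.$$

Take $A=A(z)$ and $B=B(z)$, which are disjoint because every bit is read. Let $\mathcal A$ be the restriction of the red class to $A$, and $\mathcal B$ that of the blue class to $B$. The size bounds follow from (3).

*4) Combining the classes.* Let $z'$ be in the red class and $z''$ in the blue class. Consider the input that equals $z'$ on $A$, $z''$ on $B$, and $z$ elsewhere. It agrees with $z'$ outside $B=B(z')$, so the red and gray trees accept it. It agrees with $z''$ outside $A=A(z'')$, so the blue trees accept it. ∎

### C. Complexity Analysis

An *encoding* is a map $z\mapsto\tau(z)$ from $\{0,1\}^N$ to CSI-states in which each cell depends on at most one bit. A walk *touches* a bit if it reads a cell that depends on that bit.

**Proposition 1.** For every integer $h\ge1$, there are positive constants $r,\eta,\rho,g_0,n_0$ with the following property. Take an $\eta$-conflict system with $g\ge g_0$ and $n\ge n_0$, an encoding, an integer $Q$, and a lookup structure. Suppose that

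1. on every $\tau(z)$, the structure decides within $rQ$ steps whether $z$ is conflict-free;
2. for at least half of the conflict-free $z$, every $Q$-step walk on $\tau(z)$, from any node, touches at most $hN/r$ distinct bits.

Then the structure has more than $2^{\rho N}$ nodes.

*Proof.* Take $r,\beta,\varepsilon$ from Lemma 3. Set $\eta=\beta/12$, $\rho=\varepsilon/(2r)$, and $g_0=4/\varepsilon$. Let $n_0\ge3/\beta$ be large enough for Lemma 3.

Suppose that there are at most $2^{\rho N}$ nodes. For each input in Assumption 2, list the nodes $v_0,\dots,v_r$ reached from the root after $0,Q,\dots,rQ$ steps. By (1), one list is shared by at least
$$2^{N-N/g-1-r\rho N}\ge2^{(1-\varepsilon)N}$$
inputs. Let the $j$th decision tree simulate $Q$ steps from $v_{j-1}$ and accept if it arrives at $v_j$. An input accepted by all trees reaches the leaf $v_r$, so it is conflict-free. Lemma 3 thus gives a rectangle of conflict-free inputs.

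Let $I$ be the shortest initial interval of segments that contains at least a third of $A$ or of $B$. By symmetry, assume that it contains at least a third of $A$. It contains at most $|B|/3+g\le2|B|/3$ bits of $B$.

Fix the bits of $A$ outside $I$ to their most frequent joint value in $\mathcal A$. Likewise fix the bits of $B$ inside $I$. Each family retains at least $2^{\beta N/6}=2^{2\eta N}$ members. In the resulting rectangle, the segments in $I$ vary independently of those outside $I$.

At least $\eta n$ segments in $I$ take at least $2^{\eta g}$ values each. Otherwise, the first family would have fewer than $2^{g\eta n}\,2^{\eta gn}=2^{2\eta N}$ members. The same holds outside $I$. Since $H$ is $\eta$-joining, an edge joins two such segments $u\in I$ and $v\notin I$. Their values can be chosen independently, so Condition 2 of Definition 3 gives a conflict inside the rectangle. This is a contradiction. ∎

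## IV. Applications to DO-Based State Estimation

In Subsections A and B, the architecture is non-transitive, and $a,b,c$ are as described after Definition 1.

Let $w\in\{a,b\}^\kappa$ contain both letters, and let $t<\kappa$. Write $\langle w,t\rangle$ for the CSI-state of the batch $c^tw$. Each of its records is $w$, $a^{|w|_a}$, $b^{|w|_b}$, $c^t$, or empty. Its batches are the interleavings of $w$ and $c^t$ that end with the last letter of $w$.

Our plants use only the events $a,b,c$ and have $X_0=\{x_0,x_s\}$. The secret state $x_s$ has a self-loop for each of these events and is not connected to any other state. Every $\langle w,t\rangle$ can therefore be received at the first synchronization. It reveals $x_s$ exactly when none of its batches can be generated from $x_0$.

### A. An Exponential Lower Bound

**Theorem 1.** For every non-transitive architecture and integer $k\ge1$, there are a plant $G_k$ and a constant $\zeta>0$ with the following property. For all sufficiently large $\kappa$, every disclosure test for $x_s$ with lookup time at most $k\kappa$ has at least $2^{\zeta\kappa}$ nodes. The plant has deterministic transitions and no unobservable events.

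*Proof.* Apply Proposition 1 with $h=8k$, and take $d$ from Lemma 2.1. Choose a constant integer $g\ge\max(g_0,d)$ satisfying the hypothesis of Lemma 1, and take the resulting set $D$.

*1) The plant.* From $x_0$, the plant executes $c^i$ for some $i\in[d]$ and stores $i$. It then generates blocks of $2d+g$ bits, writing 0 as $ab$ and 1 as $ba$. A block consists of $d$ *domain flags*, $d$ *range flags*, and a $g$-bit value.

After each block, the plant executes one $c$ for each of the following conditions that holds:

- the $i$th domain flag is 0;
- the $i$th domain flag is 1, and no block has been selected yet;
- the $i$th range flag is 1, and two blocks have already been selected.

It may then execute one further $c$ to *select* the block. At most two blocks are selected. The first must have $i$th domain flag 1, and its value is stored. The second must have $i$th range flag 1, and its value plus the stored value must lie in $D$.

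At a block boundary after two selections, the plant may execute $aa\,c^{d-i}a$. This leads to a state $x_f$ whose only transition is a self-loop on $a$. The plant is finite. Every choice is a choice of the next event, so its transitions are deterministic.

*2) The encoding.* Let $n=\lfloor(\kappa-3)/(4d+2g)\rfloor$. Take $\psi_1,\dots,\psi_d$ and their graph $H$ from Lemma 2.1. Then $(H,D)$ is an $\eta$-conflict system.

The word $w(z)$ consists of $n$ blocks, padded with $a$'s to length $\kappa$. Block $u$ has value $y_u$. Its $i$th flags indicate whether $u$ lies in the domain and in the range of $\psi_i$. Put
$$\tau(z)=\langle w(z),\,n+d+2\rangle.$$
For large $\kappa$, we have $n+d+2<\kappa$. The letter counts of $w(z)$ do not depend on $z$, so this is an encoding.

The padding has length at least three. A path from $x_0$ that generates $w(z)$ must therefore choose some $i$, select blocks $u<v$, and end in $x_f$. Let $s$ be the size of the domain of $\psi_i$. Let $j$ be the rank of $u$ in that domain, and $j'$ the rank of $v$ in the range. The number of events $c$ on the path is
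$$d+2+(n-s)+j+(s-j')=n+d+2+j-j'.$$
Since $\psi_i$ is strictly increasing, $j=j'$ holds exactly when $v=\psi_i(u)$. The list of maps is closed under inversion, so every edge of $H$ has this form with $u<v$. Hence $\tau(z)$ reveals $x_s$ exactly when $z$ is conflict-free.

*3) The bound.* For large $\kappa$, we have $\kappa\le7N$, and therefore $Q=\lceil k\kappa/r\rceil\le8kN/r$. Each step touches at most one bit. Proposition 1 gives more than $2^{\rho N}\ge2^{\rho\kappa/7}$ nodes. ∎

### B. One Plant for All Linear Lookup Times

The plant $G_k$ stores a segment value, so it grows with $k$. A fixed plant can instead add the values through the count of $c$. This requires unary weights, which lengthen the message and give the lookup structure too many reads per bit. We cancel this advantage by hiding each bit among zeros.

**Theorem 2.** There is a plant $G^\star$ on $\{a,b,c\}$, with deterministic transitions, that has the following property in every non-transitive architecture. For every integer $k\ge1$, there is a constant $C$ such that, for all sufficiently large $\kappa$, every disclosure test for $x_s$ with lookup time at most $k\kappa$ has at least $2^{\kappa/(\log\kappa)^C}$ nodes.

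*Proof.* *1) The plant.* Encode the seven symbols $0,1,\mathsf S,\mathsf P,\mathsf E,\mathsf F,\mathsf L$ by the codewords $a^iba^{6-i}$, $0\le i\le6$. From $x_0$, the plant generates codewords and passes through six phases, starting in Phase 1.

- The symbol $\mathsf S$ changes Phase 2 to Phase 3, and Phase 4 to Phase 5. If the phase after an $\mathsf S$ is 1 or 3, the plant may execute one $c$ and enter the next phase.
- In Phases 2 and 4, it executes $c$ after $\mathsf P$ exactly when a 1 has occurred since the latest $\mathsf S$ or $\mathsf E$.
- In Phase 3, it executes $c$ after each $\mathsf F$.
- The symbol $\mathsf L$ is allowed only in Phases 4 and 5, and starts Phase 6.
- In Phase 6, it executes $c$ after each 0. After each 1, it either executes $c$, or executes $a$ or $b$ and enters a state $x_f$.

The state $x_f$ has self-loops on $a$ and $b$. No other event $c$ is possible from $x_0$. These rules define a finite plant with deterministic transitions.

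*2) The parameters.* Apply Proposition 1 with $h=100k$. Set
$$g=\Big\lceil\frac4\eta\log\log\kappa\Big\rceil,\qquad\ell=2^g,\qquad n=\Big\lfloor\frac{\kappa-7}{14g\ell}\Big\rfloor.$$
Take $\Lambda$ and its graph $H$ from Lemma 2.2. The degree bound is $d=O(\log\kappa)$, and $2^{\eta g}\ge(\log\kappa)^4$. For large $\kappa$, Lemma 1 therefore supplies a set $D$ such that $(H,D)$ is an $\eta$-conflict system. Also, $\kappa\le15\ell N$.

*3) The encoding.* Write $y_u=\sum_{j=0}^{g-1}2^jz_{u,j}$. Give each bit $z_{u,j}$ a *field* $f_{u,j}\in\{0,1\}^\ell$. One *live* position of the field, to be chosen below, holds the bit. All other positions hold 0. Represent segment $u$ by
$$W_u=\mathsf S\,\Big(\prod_{j=0}^{g-1}f_{u,j}\,\mathsf P^{2^j}\mathsf E\Big)\,\mathsf F^{2\ell}.$$

For $0\le j\le2\ell n$, let $e_j=1$ if
$$2\ell n-j\in\{2\ell(\lambda-1)+s:\lambda\in\Lambda,\ s\in D\},$$
and let $e_j=0$ otherwise. The string $W_1\cdots W_n\,\mathsf L\,e_0\cdots e_{2\ell n}$ has $n(g\ell+g+5\ell)+2\le2\ell N$ symbols once $g\ge8$. Let $w(z)$ be its code, padded with $a$'s to length $\kappa$. Put
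$$\tau(z)=\langle w(z),\,2\ell n+2\rangle.$$
We have $2\ell n+2<\kappa$. All codewords have the same letter counts, so this is an encoding.

The padding contains $a^7$, which is not a codeword. A path from $x_0$ that generates $w(z)$ must therefore end in $x_f$. It passes through some $W_u$ in Phase 2 and some $W_v$, with $v>u$, in Phase 4. It leaves Phase 6 after some $e_j=1$. Its number of events $c$ is
$$2+y_u+2\ell(v-u-1)+y_v+j.$$
Both $y_u+y_v$ and the elements of $D$ lie in $\{0,\dots,2\ell-1\}$. The count can thus equal $2\ell n+2$ exactly when $v-u\in\Lambda$ and $y_u+y_v\in D$. For every choice of live positions, $\tau(z)$ reveals $x_s$ exactly when $z$ is conflict-free.

*4) Choosing the live positions.* Fix a disclosure test with lookup time at most $k\kappa$. Put
$$Q=\lceil k\kappa/r\rceil\le16k\ell N/r,\qquad s=\lceil100kN/r\rceil.$$
Suppose first that the test has at most $2^{s-1}$ nodes. Choose the live positions independently and uniformly.

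Fix an input $z$ and a starting node, and consider the $Q$-step walk on $\tau(z)$. Call a step a *hit* if it is the walk's first read from the codeword at some live position.

The times of the first $s$ hits determine the walk up to the last of them. Indeed, a field position first read at one of these times holds the corresponding bit of $z$. A field position first read at any other time holds 0. All cells outside the fields are constant.

Consequently, each choice of $s$ times determines $s$ distinct field positions that must all be live. This has probability at most $\ell^{-s}$. Therefore,
$$\Pr[\text{at least }s\text{ hits}]\le\binom Qs\ell^{-s}\le\Big(\frac{eQ}{s\ell}\Big)^s\le2^{-s}.$$

Take a union bound over the starting nodes. For each $z$, with probability at least $1/2$, every $Q$-step walk touches at most $s-1\le hN/r$ bits. By averaging, one choice of live positions has this property for at least half of the conflict-free inputs. Proposition 1 now gives more than $2^{\rho N}$ nodes.

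In either case, the size exceeds $2^{\min(s-1,\rho N)}$. Since $N\ge\kappa/(15\ell)$ and $\ell\le2(\log\kappa)^{4/\eta}$, the theorem holds with $C=4/\eta+1$. ∎

**Example 2.** For $g=2$, the value 2 may be written as
$$\mathsf S\ 0000\ \mathsf{PE}\ 0010\ \mathsf{PPE}\ \mathsf F^8.$$
This segment contributes two events $c$ in Phase 2 or 4, and eight in Phase 3. The plant is indifferent to where the 1 lies in its field, but a lookup structure has to search for it. ∎

**Remark 2.** In both plants, the initial-state estimate is $\{x_s\}$ exactly when the current-state estimate is $\{x_s\}$. Thus the bounds apply to detecting, on a received message, a violation of either opacity notion of [6].

### C. Construction of Smaller Representations

**Theorem 3.** In a transitive architecture, the CSS structure of every plant has a representation with $O(2^{|X|^2}\kappa^{2m})$ nodes that reads each cell at most once.

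*Proof.* Two words have the same projections exactly when one can be obtained from the other by swapping adjacent independent events. This is the projection lemma of trace theory [18].

All batches of $\tau$ end in the event $\sigma^*$ found in cell $\kappa$ of a full record. If $u\sigma^*$ is one such batch, the others are precisely the words $u'\sigma^*$ with $u'$ obtained from $u$ by these swaps.

Factor $u$ into maximal blocks whose events lie in one class of "equal or independent". Swaps permute each block freely and never cross a block boundary. To each block, assign the union of $R_v$ over all its permutations $v$. This relation depends only on the block's event counts. Then $M(\tau)$ is the composition of the block relations, followed by $R_{\sigma^*}$.

We can generate a suitable $u$ while reading the records from left to right. Choose an event that is next at every site observing it and occupies cell $\kappa$ at none, and advance those records. As long as events other than the final one remain, the first of them in any batch qualifies. Conversely, a qualifying occurrence is preceded in the remaining word only by events independent of it, so it can be moved to the front. When no event qualifies, only $\sigma^*$ remains.

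It suffices to store:

- the $m$ read positions and their current symbols;
- the counts of the current block;
- the relation of the completed blocks.

A class has at most $m$ events, because its events have disjoint nonempty sets of observing sites. Hence there are $O(2^{|X|^2}\kappa^{2m})$ configurations, and we take them as the nodes. ∎

**Corollary 1.** For a fixed architecture, the following are equivalent.

1. The architecture is transitive.
2. Every plant has representations of size $\kappa^{O(1)}$ and lookup time $O(\kappa)$.
3. Every plant has, for some $\varepsilon>0$, representations of size $2^{O(\kappa^{1-\varepsilon})}$ and lookup time $O(\kappa)$.

*Proof.* Theorem 3 gives 1) $\Rightarrow$ 2), and 2) $\Rightarrow$ 3) is immediate. Theorem 2 gives 3) $\Rightarrow$ 1). ∎

For two sites, rereading does improve the base of the exponential. Some dependence on $k$ in the lower bounds is therefore necessary.

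**Proposition 2.** If $m=2$, then every plant has, for each $\varepsilon>0$, representations of size $O(2^{\varepsilon\kappa})$ and lookup time $O(\kappa)$.

*Proof.* A batch traces a monotone path through the pairs $(j_1,j_2)\in\{0,\dots,\kappa\}^2$ of record lengths. Each move increases one or both coordinates by one, and no move is allowed once a coordinate equals $\kappa$. The next cell of each record determines the available moves and whether the whole message has been consumed.

Cut each axis into $p$ nearly equal intervals. A path follows one of at most $4^{2p}$ monotone sequences of squares. For each such sequence and each starting state, process the squares in order. Read the $O(\kappa/p)$ cells belonging to the current square. From the reachable pairs of entry point and plant state, compute those of the next square. Add to $M(\tau)$ every pair of starting and final states that consumes the whole message.

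A square has $O(\kappa/p)$ entry points. Between reads, we thus retain $O(\kappa/p+\log\kappa+p)$ bits, with a constant depending only on the plant. For fixed $p$, there are $O(\kappa)$ reads. It remains to choose $p$ large enough. ∎

### D. Discussion of the Computational Model

By Remark 1 and Theorem 2, a deterministic coordinator for $G^\star$ that makes $O(\kappa)$ reads needs $\kappa^{1-o(1)}$ bits of working memory, whatever tables it has precomputed. The theorems do not exclude a fast algorithm that uses linear working memory and no table.

Removing the restriction on lookup time would separate complexity classes. For a fixed plant, the question $(x,x')\in M(\tau)$ lies in NL. A superpolynomial size bound for unrestricted lookup time would therefore imply $\mathrm{NL}\not\subseteq\mathrm{L/poly}$.

Theorem 2 also has a consequence for parsing. Form a grammar with start symbol $x_0$ from the transitions $(x,\sigma,x')$ of $G^\star$. Use the rule $x\to\sigma x'$ for $\sigma\in\{a,b\}$ and the rule $x\to x'c$ for $\sigma=c$, and let $x_f$ derive the empty word. This grammar generates $w(z)c^{2\ell n+2}$ exactly when $z$ has a conflict, and the proof requires correctness only on these inputs. Hence one fixed linear context-free language has no deterministic recognizer that, on words of length $L$, uses $O(L)$ symbol reads and $O(L^{1-\varepsilon})$ bits of memory, for any $\varepsilon>0$.

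## V. Conclusions

In this paper, we have classified the observation architectures in which the CSS structure can be replaced by a small deterministic lookup structure with linear lookup time. Transitive architectures admit size polynomial in the threshold. In every other architecture, including that of the running example of [6], the size $2^{O(\kappa)}$ is optimal up to the constant in the exponent when the plant may depend on the constant in the lookup time. For a single fixed plant, it is optimal up to a polylogarithmic factor in the exponent.

It remains open whether this polylogarithmic factor can be removed for a single plant on the architecture $(\{a,b\},\{c\})$. It would also be of interest to extend the lower bounds to randomized lookup structures with bounded error.
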